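# A sharp growth condition for a self-adaptive projected reflected gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou, Cai, Tan and Dong proved that a self-adaptive projected reflected gradient method converges for solvable monotone variational inequalities with a globally Lipschitz operator. We determine how fast the operator may grow, throughout their parameter range. Let $q=\eta\varepsilon^2$ be the last coefficient in their step-size rule. In finite dimensions, the method converges for every solvable problem with a continuous monotone operator of growth $O\big(\|u\|\exp(\kappa\sqrt{\log\|u\|})\big)$ if and only if $\kappa<\sqrt{8\log(1/q)}$. The same threshold governs weak convergence in Hilbert spaces for operators that are Lipschitz on bounded sets. For growth $\|u\|\exp(\ell(\log\|u\|))$, with $\ell\ge1$ nondecreasing and $\ell^2$ Lipschitz, the exact criterion is given by a scalar differential equation. We also add a safeguard that removes the growth restriction and needs no extra evaluation or projection per iteration.

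**Keywords** Projected reflected gradient method · Variational inequality · Adaptive step size · Non-Lipschitz operator · Liénard system

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subseteq H$ be nonempty, closed and convex, and let $A:H\to H$ be continuous and monotone. The variational inequality problem (VIP) asks for $u^*\in C$ such that

$$\langle Au^*,u-u^*\rangle\ge0,\quad\forall u\in C.\tag{1}$$

We write $S$ for its solution set and suppose that $S\neq\emptyset$.

The extragradient method of Korpelevich [2] solves (1) for Lipschitz operators with two evaluations and two projections per iteration. Malitsky [3] halved this cost with the projected reflected gradient method

$$u_{n+1}=P_C\big(u_n-\mu A(2u_n-u_{n-1})\big).$$

Dong et al. [4] and Iyiola and Shehu [6] studied its inertial extension

$$\begin{cases}u_{n+1}=P_C(\omega_n-\mu_nAv_n),\\ v_{n+1}=u_{n+1}+\delta(u_{n+1}-u_n),\\ \omega_{n+1}=u_{n+1}+\theta(u_{n+1}-u_n).\end{cases}\tag{2}$$

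Extending the rules of Thong et al. [5] and of [6], Zhou et al. [1] chose the step sizes in (2) from the quantities

$$\begin{aligned}p_n&=\langle Av_n-Av_{n-1},v_n-u_{n+1}\rangle,\\ \rho_n&=\alpha\|u_n-v_{n-1}\|^2+\beta\|u_n-v_n\|^2+q\|u_{n+1}-v_n\|^2\end{aligned}\tag{3}$$

by setting

$$\mu_{n+1}=\begin{cases}\min\{\mu_n,\rho_n/p_n\},&p_n>0,\\ \mu_n,&p_n\le0.\end{cases}\tag{4}$$

Their weights depend on two parameters $\eta$ and $\varepsilon$. In particular, $q=\eta\varepsilon^2$.

Rule (4) contains no Lipschitz constant, but the convergence theorems in [1, 5, 6] assume that a global one exists. So does Shehu's recent analysis of another adaptive reflected method [11]. Local Lipschitz continuity suffices for the adaptive golden ratio algorithm [7, 10] and for the methods in [8, 9]. With a line search, continuity suffices in finite dimensions [12]. This leads to our question: *for which operators does rule (4) actually work?*

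The answer differs from that for the methods just mentioned. In finite dimensions, rule (4) needs no local regularity beyond continuity. Nevertheless, it fails for $Au=u+u^3$ on the real line. The obstruction is growth at infinity, and the borderline is

$$\|Au\|\asymp\|u\|\exp\sqrt{8\log(1/q)\,\log\|u\|}.\tag{5}$$

The reason is that, without constraints, an arbitrarily large overshoot makes (4) multiply the step size only by about $q$. A growing operator can outrun this geometric decrease.

We work under the parameter conditions of [1] and with the growth functions of Definition 2. A scalar differential equation divides these functions into subcritical and supercritical ones.

- Under a subcritical upper bound on $\|Au\|$, the iterates are bounded for all initial data. They converge to a solution strongly if $H$ is finite-dimensional or $A$ is strongly monotone, and weakly if $A$ is Lipschitz on bounded sets (Theorem 1).
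- If $C=H$, then *every* operator with a supercritical lower bound makes the method diverge from every sufficiently distant standard start (Theorem 2).
- The borderline is (5), and it lies on the divergent side. We also find its next-order correction (Corollary 2).
- No deterministic rule that fixes $\mu_n>0$ before seeing $Av_n$ can handle arbitrary growth. One additional cap involving $Av_n$ is enough (Proposition 1 and Theorem 3).

Our energy function is adapted from [1, Lemma 5], which builds on [3, 6]. That lemma applies once $\mu_{n+1}/\mu_n$ is close to $1$, and without a Lipschitz constant this may never happen. Our main new tool, Lemma 5 below, holds for every value of this ratio.

Three other ideas have precedents. Runaway overshoots of explicit schemes, and their cure by taming the step, are known for stochastic differential equations [13, 14]. Extracting a solution from the iterations at which a step-size test fails is standard for line searches [12]. Finally, our differential equation is a Liénard system, for which the constant $\sqrt8$ goes back to Filippov [15]; see also [16].

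Section 2 collects the tools, and Sect. 3 states the algorithm. Section 4 proves the convergence and divergence results. Section 5 treats the safeguarded method. Examples and conclusions follow in Sects. 6 and 7.

## 2 Preliminaries

Logarithms are natural, and $s_+=\max\{s,0\}$. The metric projection $P_C$ is nonexpansive and satisfies

$$\langle P_Cx-x,u-P_Cx\rangle\ge0,\quad\forall x\in H,\ u\in C.$$

**Definition 1** An operator $A$ is *monotone* if $\langle Au-Av,u-v\rangle\ge0$ for all $u,v\in H$. It is *strongly monotone* if, for some $\gamma>0$, this inner product is always at least $\gamma\|u-v\|^2$.

**Lemma 1** (Minty; see [1, Lemma 2]) *Let $A$ be continuous and monotone. A point $z\in C$ belongs to $S$ if and only if $\langle Au,u-z\rangle\ge0$ for all $u\in C$.*

**Lemma 2** ([17])

(i) *If $\lim\|u_n-z\|$ exists for every $z\in S\ne\emptyset$ and all weak cluster points of $\{u_n\}$ lie in $S$, then $\{u_n\}$ converges weakly to a point of $S$.*

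(ii) *If nonnegative sequences satisfy $E_{n+1}+D_n\le E_n+e_n$ and $\sum e_n<\infty$, then $\{E_n\}$ converges and $\sum D_n<\infty$.*

Fix $q\in(0,1)$ and put $a=\log(1/q)$.

**Definition 2** A *gauge* is a nondecreasing function $\ell:\mathbb R\to[1,\infty)$ such that $\ell^2$ is Lipschitz. Its *growth function* is

$$G_\ell(r)=r\,e^{\ell(\log r)},\quad r>0.$$

The gauge is *supercritical* if some solution of

$$X'(t)=\ell(X(t))-at\tag{6}$$

tends to $+\infty$ as $t\to\infty$. Otherwise it is *subcritical*.

Let $P>0$ be a Lipschitz constant of $\ell^2$. Then $\ell$ is Lipschitz and $\ell(x)=O(\sqrt x)$ as $x\to\infty$. In particular, solutions of (6) are unique and global, and they obey the comparison principle. Whether $\ell$ is subcritical depends only on its values for large arguments.

**Lemma 3** *Let $\ell$ be a gauge.*

(i) *If $\ell$ is subcritical and $Q>0$, every solution of $\xi'=Q+(\ell(\xi)-at)_+$ is affine for large $t$.*

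(ii) *If $X$ solves (6) and tends to $+\infty$, then $X'>0$ and*

$$X(t+h)\le X(t)+hX'(t)+Ph^2/4,\quad\forall t,h\ge0.$$

*Proof* (i) Suppose that $\ell(\xi(t))>at$ for all large $t$. Then $X(t)=\xi(t+Q/a)$ solves (6) for large $t$ and tends to $+\infty$, which is impossible. Hence there is $t_*\ge PQ/(2a^2)$ with $\ell(\xi(t_*))\le at_*$. For $t\ge t_*$,

$$\ell\big(\xi(t_*)+Q(t-t_*)\big)^2\le a^2t_*^2+PQ(t-t_*)\le a^2t^2.$$

Thus $\xi(t_*)+Q(t-t_*)$ solves the same equation on $[t_*,\infty)$, and it equals $\xi$ there.

(ii) If $X'(t_*)\le0$, the constant $X(t_*)$ is a supersolution of (6) on $[t_*,\infty)$, so $X$ is bounded above there. Therefore $X'>0$.

The function $y=\ell(X)$ is locally Lipschitz. For almost every $t\ge0$, it satisfies $2yy'\le PX'\le Py$. Hence $X''\le P/2$ almost everywhere on $[0,\infty)$, and integration gives the inequality. ∎

## 3 The algorithm

We use the following conditions.

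**(C1)** $C\subseteq H$ is nonempty, closed and convex.

**(C2)** $A:H\to H$ is monotone, continuous and bounded on bounded sets.

**(C3)** $S\ne\emptyset$.

**(C4)** $\delta,\alpha,\beta,q>0$, $\theta\ge0$, and $m<\min\{k,\,2-6\theta-k\}$, where

$$k=\frac{\delta-\theta}{\delta^2},\qquad m=2\max\Big\{\beta,\ \alpha+q+\frac\theta\delta\Big\}.$$

The boundedness in (C2) is automatic in finite dimensions. Condition (C4) gives $k>0$ and $m<1-3\theta$. Consequently $\theta<\delta$, $\theta<1/3$ and $q<1/2$.

---

**Algorithm 1** Self-adaptive projected reflected gradient method [1].

**Initialization:** Take $\mu_0>0$, $u_0\in C$ and $v_{-1},v_0,\omega_0\in H$. Put $n=0$.

**Step 1.** Obtain $u_{n+1},v_{n+1},\omega_{n+1}$ from (2).

**Step 2.** Obtain $\mu_{n+1}$ from (3) and (4).

**Step 3.** Increase $n$ by one and return to Step 1.

---

We call $v_{-1}=v_0=\omega_0=u_0$ the *standard start* at $u_0$. We omit the stopping test of [1], which can hold only when $u_{n+1}\in S$.

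**Remark 1** The two algorithms of [1] correspond to

$$(\alpha,\beta,q)=\eta\Big(\varepsilon+1,\frac{\varepsilon+1}{\varepsilon},\varepsilon^2\Big)\quad\text{and}\quad(\alpha,\beta,q)=\eta\Big(\varepsilon,\frac{\varepsilon}{\varepsilon-1},\varepsilon^2\Big).$$

In each case, the requirement $\eta<\overline\eta$ in [1] is exactly the inequality in (C4). According to [1, Remark 3], the second choice with $\varepsilon=\sqrt2$ recovers the algorithms of [5, 6].

**Remark 2** If $p_n>0$, then $u_{n+1}\neq v_n$, so $\rho_n>0$. Hence (4) implies

$$0<\mu_{n+1}\le\mu_n,\qquad\mu_{n+1}p_n\le\rho_n.\tag{7}$$

## 4 Convergence results

In Lemmas 4–7 we assume (C1)–(C4), and we consider any sequence generated by (2) whose step sizes satisfy (7).

The letter $K$ denotes positive constants depending only on the parameters in (C4). The letter $M$ denotes constants that may also depend on the problem and the run, but not on $n$. Both may change from line to line.

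### 4.1 Energy estimates

Fix $u^*\in S$ and write

$$x_n=u_n-u^*,\qquad d_n=u_n-u_{n-1},\qquad f_n=u_n-v_{n-1},$$

$$g_n=\langle Au^*,x_n\rangle\ge0,\qquad s_n=\langle Av_n-Au^*,v_n-u^*\rangle\ge0,$$

$$b_n=-\langle Av_{n-1},f_{n+1}\rangle,\qquad h_n=\langle u_n-\omega_{n-1},f_{n+1}\rangle.$$

For $n\ge2$, (2) gives

$$f_{n+1}=d_{n+1}-\delta d_n,\qquad u_n-\omega_{n-1}=k\delta d_n+\frac\theta\delta f_n.\tag{8}$$

Let $c_0=(2-6\theta-k-m)/4>0$, and define

$$\begin{aligned}E_n&=\|x_n\|^2-\theta\|x_{n-1}\|^2+(2\theta+c_0)\|d_n\|^2+\Big(2\alpha+\frac\theta\delta\Big)\|f_n\|^2+2\delta\mu_ng_{n-1},\\ D_n&=c_0\big(\|d_n\|^2+\|d_{n+1}\|^2\big)+2\mu_n(g_n+s_n),\\ \Delta_n&=2(\mu_np_n-\rho_n)+2(\mu_nb_n-h_n).\end{aligned}$$

Since $\|x_{n-1}\|^2\le2\|x_n\|^2+2\|d_n\|^2$ and $\theta<1/3$, we have

$$K^{-1}E_n\le\|x_n\|^2+\|d_n\|^2+\|f_n\|^2+\mu_ng_{n-1}\le KE_n.\tag{9}$$

In particular, for $n\ge2$ the vectors $v_n-u^*$, $v_{n-1}-u^*$, $\omega_n-u^*$ and $u_n-\omega_{n-1}$ have norm at most $K\sqrt{E_n}$.

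**Lemma 4** *For $n\ge2$, we have $\mu_{n-1}b_n\le h_n$ and*

$$E_{n+1}+D_n\le E_n+\Delta_n.\tag{10}$$

*Moreover,*

$$\Delta_n\le2(\mu_n-\mu_{n+1})|p_n|+2(\mu_{n-1}-\mu_n)|b_n|.\tag{11}$$

*Proof* The projection defining $u_n$ gives

$$\langle u_n-\omega_{n-1}+\mu_{n-1}Av_{n-1},u-u_n\rangle\ge0,\quad\forall u\in C.$$

Adding the case $u=u_{n+1}$ to $\delta$ times the case $u=u_{n-1}$ yields $\mu_{n-1}b_n\le h_n$. Together with (7), this proves (11).

Next, test the projection defining $u_{n+1}$ with $u^*$. We have $p_n+b_n=-\langle Av_n,f_{n+1}\rangle$ and $v_n-u^*=(1+\delta)x_n-\delta x_{n-1}$. Hence

$$\langle u_{n+1}-\omega_n,x_{n+1}\rangle+\mu_n\big[s_n+(1+\delta)g_n-\delta g_{n-1}\big]\le\mu_n(p_n+b_n).\tag{12}$$

The first term satisfies

$$\begin{aligned}2\langle u_{n+1}-\omega_n,x_{n+1}\rangle&=\|x_{n+1}\|^2+\|d_{n+1}-\theta d_n\|^2-\|x_n+\theta d_n\|^2\\&\ge\|x_{n+1}\|^2-(1+\theta)\|x_n\|^2+\theta\|x_{n-1}\|^2\\&\quad+(1-\theta)\|d_{n+1}\|^2-2\theta\|d_n\|^2.\end{aligned}$$

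Twice the right side of (12) equals $\Delta_n+2\rho_n+2h_n$. By (8),

$$2h_n\le k\big(\|d_{n+1}\|^2-\delta^2\|d_n\|^2-\|f_{n+1}\|^2\big)+\frac\theta\delta\big(\|f_n\|^2+\|f_{n+1}\|^2\big).$$

The definition of $m$ and the inequality $\delta^2\|d_n\|^2+\|f_{n+1}\|^2\ge\frac12\|d_{n+1}\|^2$ then give

$$\begin{aligned}2\rho_n+2h_n&\le\Big(2\alpha+\frac\theta\delta\Big)\big(\|f_n\|^2-\|f_{n+1}\|^2\big)+k\|d_{n+1}\|^2-(k-m)\big(\delta^2\|d_n\|^2+\|f_{n+1}\|^2\big)\\&\le\Big(2\alpha+\frac\theta\delta\Big)\big(\|f_n\|^2-\|f_{n+1}\|^2\big)+\frac{k+m}2\|d_{n+1}\|^2.\end{aligned}$$

Insert these estimates into (12). Since $1-\theta-(k+m)/2=2\theta+2c_0$ and $\mu_{n+1}g_n\le\mu_ng_n$, we obtain (10). ∎

The next lemma bounds the increase of the energy in terms of the decrease of the step size, measured in powers of $q$. Put

$$r_n=\frac{\mu_{n+1}}{\mu_n},\qquad\tau_n=\min\Big\{1,\frac{\log(1/r_n)}a\Big\},\qquad B_n=\mu_n\big(\|Av_n\|+\|Av_{n-1}\|\big).$$

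**Lemma 5** *There are constants $K_1,K_2,K_3\ge1$, depending only on the parameters in (C4), with the following properties. For $n\ge2$, the quantity $W_n=[1+K_1(1-r_{n-1})]E_n$ satisfies*

$$W_{n+1}+D_n\le\exp\Big(\frac{K_2\tau_n}{1-\tau_n}\Big)W_n\quad\text{if }\tau_n<1.\tag{13}$$

*In all cases, with the convention $0^0=1$,*

$$W_{n+1}\le W_n^{1-\tau_n}\big[K_3(W_n+B_n^2)\big]^{\tau_n}.\tag{14}$$

*Proof* Write $R=\sqrt{E_n}$ and $\phi=\|f_{n+1}\|$. By (9) and Lemma 4,

$$|h_n|\le KR\phi,\qquad\mu_nb_n\le r_{n-1}h_n,\qquad\rho_n\le q\phi^2+KR^2.$$

It follows that

$$\Delta_n\le2(\mu_np_n-\rho_n)+K(1-r_{n-1})R\phi.\tag{15}$$

Suppose first that $\tau_n<1$, so that $r_n=e^{-a\tau_n}>q$. Both $u_{n+1}-\omega_n$ and $x_{n+1}$ differ from $f_{n+1}$ by vectors of norm at most $KR$. Also $\mu_ng_{n-1}\le KR^2$. Hence (12) implies

$$\phi^2-KR\phi-KR^2\le\mu_np_n.$$

Multiply by $r_n$ and use $r_n\mu_np_n\le\rho_n$. This gives

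$$(r_n-q)\phi^2\le KR\phi+KR^2,$$

and therefore $\phi\le KR/(r_n-q)$.

Let $\chi=\tau_n/(1-\tau_n)$. We have

$$1-r_n\le a\tau_n,\qquad r_n-q=q\big(e^{a(1-\tau_n)}-1\big)\ge qa(1-\tau_n).$$

Thus $\phi\le K(1+\chi)R$, and

$$\mu_np_n-\rho_n\le(r_n^{-1}-1)\rho_n\le K\tau_n(1+\chi)^2R^2=K\chi(1+\chi)R^2.$$

Substituting into (15), we find $K_1\ge1$ such that

$$\Delta_n\le K_1(1-r_{n-1})E_n+K\chi(1+\chi)E_n.$$

We use this $K_1$ to define $W_n$. By (10),

$$E_{n+1}+D_n\le[1+K\chi(1+\chi)]W_n.$$

Multiplying by $1+K_1(1-r_n)$, which lies between $1$ and $1+K_1a\chi$, proves (13).

Now let $\tau_n$ be arbitrary. Nonexpansiveness of $P_C$ gives $\|x_{n+1}\|\le KR+B_n$, so $\phi\le KR+B_n$. Since $\mu_np_n\le B_n\phi$, (10) and (15) yield

$$W_{n+1}\le K(W_n+B_n^2).\tag{16}$$

This proves (14) when $\tau_n=1$. When $\tau_n<1$, drop $D_n$ from (13), raise the result to the power $1-\tau_n$, and multiply by (16) raised to the power $\tau_n$. We obtain (14) with $K_3=Ke^{K_2}$. ∎

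**Lemma 6** *If*

$$\sup_n\frac{\sqrt{\mu_n}\,\|Av_n\|}{1+\|v_n\|}<\infty,$$

*then $\{u_n\}$ is bounded.*

*Proof* By (9), $\|Av_j\|\le M\mu_j^{-1/2}\sqrt{1+E_n}$ for $j=n-1,n$. Also $\|f_{n+1}\|\le K\sqrt{E_{n+1}}$. Since $\mu_n\le\mu_{n-1}$, it follows that

$$\sqrt{\mu_n}\,|p_n|+\sqrt{\mu_{n-1}}\,|b_n|\le M(2+E_n+E_{n+1}).$$

Observe that $(\mu_j-\mu_{j+1})/\sqrt{\mu_j}\le2(\sqrt{\mu_j}-\sqrt{\mu_{j+1}})$. Hence (10) and (11) give

$$(1-e_n)(1+E_{n+1})\le(1+e_n)(1+E_n),\qquad e_n=M\big(\sqrt{\mu_{n-1}}-\sqrt{\mu_{n+1}}\big).$$

The sequence $\{e_n\}$ is nonnegative and summable. Thus $\{E_n\}$ is bounded, and so is $\{u_n\}$. ∎

### 4.2 Weak, strong and linear convergence

Call an index $n\ge2$ *active* if $p_n>0$ and $\mu_{n+1}=\rho_n/p_n$.

**Lemma 7** *Suppose that $\{u_n\}$ is bounded. Suppose also that, for some $\underline\mu>0$, every $n\ge2$ with $\mu_{n+1}<\min\{\mu_n,\underline\mu\}$ is active. Then the following statements hold.*

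(a) *If $A$ is Lipschitz on bounded sets, $\{u_n\}$ converges weakly to a point of $S$.*

(b) *If $\dim H<\infty$, $\{u_n\}$ converges to a point of $S$.*

(c) *If $A$ is strongly monotone, $\{u_n\}$ converges strongly to the unique solution.*

(d) *If $A$ is strongly monotone and Lipschitz on bounded sets, the convergence is R-linear.*

*Proof* By (C2), the sequences $\{p_n\}$ and $\{b_n\}$ are bounded, so the right side of (11) is summable. By Lemma 2(ii), $\{E_n\}$ converges and $\sum D_n<\infty$. In particular, $d_n\to0$, $f_n\to0$ and $\mu_ng_{n-1}\le\mu_{n-1}g_{n-1}\to0$. Therefore

$$E_n=(1-\theta)\|u_n-u^*\|^2+o(1),$$

and $\lim\|u_n-u^*\|$ exists for every $u^*\in S$.

Put $z_n=(\omega_n-u_{n+1})/\mu_n$. Monotonicity and the projection inequality give, for $u\in C$,

$$\langle Au,u-v_n\rangle\ge\langle Av_n,u-v_n\rangle\ge\langle z_n,u-u_{n+1}\rangle+\langle Av_n,f_{n+1}\rangle.$$

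By Lemma 1, we obtain the implication

$$z_{n_j}\to0\ \text{ and }\ u_{n_j}\rightharpoonup z\quad\Longrightarrow\quad z\in S.\tag{17}$$

If $\inf\mu_n>0$, then $z_n\to0$. In this case Lemma 2(i) gives weak convergence to a solution.

If $\mu_n\to0$, there are infinitely many active indices. At each of them,

$$0<\rho_n\le\mu_{n+1}\|Av_n-Av_{n-1}\|\sqrt{\rho_n/q}.$$

Since $v_n-v_{n-1}=\delta d_n+f_n$ and $u_{n+1}-\omega_n=f_{n+1}+(\delta-\theta)d_n$, we deduce

$$\|v_n-v_{n-1}\|+\mu_n\|z_n\|\le K\sqrt{\rho_n}\le K\mu_n\|Av_n-Av_{n-1}\|.\tag{18}$$

(a) At an active index, $v_n\ne v_{n-1}$. So (18) gives $\mu_n\ge1/(KL)$, where $L>0$ is a Lipschitz constant of $A$ on $\{v_n\}$. This excludes $\mu_n\to0$.

(b) Only the case $\mu_n\to0$ remains. Uniform continuity on bounded sets gives $Av_n-Av_{n-1}\to0$. By (18), $z_n\to0$ along the active indices. By (17), some cluster point $z$ lies in $S$. Since $\lim\|u_n-z\|$ exists, it is zero.

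(c) Suppose that $\sum\mu_n=\infty$. Since $\sum\mu_ns_n<\infty$ and $s_n\ge\gamma\|v_n-u^*\|^2$, we have $\liminf\|v_n-u^*\|=0$. Hence $\|u_n-u^*\|\to0$.

Suppose instead that $\sum\mu_n<\infty$. Nonexpansiveness of $P_C$ gives $\|d_{n+1}\|\le\theta\|d_n\|+\mu_n\|Av_n\|$, so $\sum\|d_n\|<\infty$. Thus $u_n$ and $v_n$ converge strongly to a common point $z$, and $Av_n-Av_{n-1}\to0$ by continuity. Now (18) and (17) show that $z\in S$.

(d) By the proof of (a), $\inf\mu_n>0$, so $\tau_n\to0$. Since $x_{n+1}=(v_n-u^*)+f_{n+1}$, strong monotonicity together with (8) and (9) gives $W_{n+1}\le MD_n$. By (13),

$$(1+M^{-1})W_{n+1}\le(1+o(1))W_n.$$

Hence $W_n$ decays geometrically, and so does $\|u_n-u^*\|^2$. ∎

**Theorem 1** *Assume (C1)–(C4). Let $\ell$ be a subcritical gauge, and suppose that*

$$\sup_{u\in H}\frac{\|Au\|}{G_\ell(1+\|u\|)}<\infty.\tag{19}$$

*Then, for all initial data, the sequence $\{u_n\}$ of Algorithm 1 is bounded, and statements (a)–(d) of Lemma 7 hold.*

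*Proof* Define a clock by $t_2=0$ and $t_{n+1}=t_n+\tau_n$. Then $\mu_n\le\mu_0e^{-at_n}$ for $n\ge2$.

Suppose that $W_n\le e^{2y}$ for some $y\ge0$. By (9), $1+\|v_j\|\le Me^y$ for $j=n-1,n$. Since $\ell$ is nondecreasing and Lipschitz, (19) gives

$$\frac{\|Av_j\|}{1+\|v_j\|}\le Me^{\ell(y)},\quad j=n-1,n,\tag{20}$$

where $M$ is independent of $y$. Hence $B_n\le Me^{y+\ell(y)-at_n}$. By (14), there is $Q_0\ge0$, independent of $n$ and $y$, such that

$$W_{n+1}\le\exp\Big(2y+2\tau_n\big[Q_0+(\ell(y)-at_n)_+\big]\Big).\tag{21}$$

Let $\xi$ solve

$$\xi'=Q_0+a+(\ell(\xi)-at)_+,\qquad\xi(0)=\tfrac12\log(1+W_2).$$

This function is nonnegative and increasing on $[0,\infty)$. Since $\tau_n\le1$,

$$\xi'(t)\ge Q_0+\big(\ell(\xi(t_n))-at_n\big)_+,\quad t\in[t_n,t_{n+1}].$$

Induction with (21) now shows that $W_n\le e^{2\xi(t_n)}$ for all $n\ge2$.

By Lemma 3(i), $\xi(t)=O(t)$, so $\ell(\xi(t))=O(\sqrt t)$ as $t\to\infty$. Therefore (20) yields

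$$\frac{\sqrt{\mu_n}\,\|Av_n\|}{1+\|v_n\|}\le M\sup_{t\ge0}\exp\big(\ell(\xi(t))-at/2\big)<\infty.$$

By Lemma 6, $\{u_n\}$ is bounded. Under (4), every $n\ge2$ with $\mu_{n+1}<\mu_n$ is active, so Lemma 7 applies. ∎

**Remark 3** If $C$ is bounded, Lemma 7 applies directly, and no growth condition is needed.

### 4.3 Divergence and the exact threshold

The converse uses only the size of $A$.

**Theorem 2** *Assume (C4), and let $C=H$. Let $\ell$ be a supercritical gauge, and let $A:H\to H$ satisfy*

$$\|Au\|\ge c\,G_\ell(\|u\|)\quad\text{whenever }\|u\|\ge R_0,\tag{22}$$

*for some $c,R_0>0$. Then for every $\mu_0>0$ there is $R>0$ such that Algorithm 1, with the standard start at any $u_0$ of norm at least $R$, satisfies $\|u_{n+1}\|\ge3\|u_n\|$ for all $n\ge0$.*

*Proof* Let $X$ be a solution of (6) that tends to $+\infty$. Put $J=6+4\delta$, and choose $T\ge P+2$ with

$$e^T\ge\max\{J,\ J/a,\ c\mu_0\}.$$

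Define $t_n$ by $c\mu_n=e^{T-at_n}$, so that $0\le t_0\le t_1\le\cdots$. Set $R=\max\{R_0,e^{X(t_0)}\}$ and $u_{-1}=u_0$. We prove by induction that

$$\|u_0\|\le\cdots\le\|u_n\|,\qquad\log\|u_n\|\ge X(t_n).\tag{23}$$

This holds for $n=0$. Assume it for some $n\ge0$. The triangle inequality gives

$$\|v_n\|\ge\|u_n\|,\qquad\|\omega_n\|\le2\|u_n\|,\qquad\|v_n-\omega_n\|\le2\delta\|u_n\|.$$

Let $\lambda=e^{T+X'(t_n)}$. By Lemma 3(ii), $\lambda\ge J$. From (22), (23) and (6), we get

$$\|u_{n+1}-\omega_n\|=\mu_n\|Av_n\|\ge e^{T-at_n+\ell(X(t_n))}\|u_n\|=\lambda\|u_n\|.$$

With $\phi=\|u_{n+1}-v_n\|$, it follows that

$$\|u_{n+1}\|\ge\frac\lambda2\|u_n\|\ge3\|u_n\|,\qquad\phi\ge\frac\lambda2\|u_n\|.\tag{24}$$

We next bound the decrease of the step size. We have $\mu_n\|Av_n\|\le\phi+2\delta\|u_n\|$. For $n\ge1$, we also have

$$\mu_n\|Av_{n-1}\|\le\|u_n-\omega_{n-1}\|\le3\|u_n\|.$$

Therefore

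$$\mu_np_n\le\big(\phi+(3+2\delta)\|u_n\|\big)\phi\le(1+J/\lambda)\phi^2.$$

This also holds for $n=0$, because $p_0=0$. Since $\rho_n\ge q\phi^2$, rule (4) gives $\mu_{n+1}\ge q\mu_n/(1+J/\lambda)$. Consequently,

$$t_{n+1}-t_n\le1+\frac J{a\lambda}\le1+e^{-X'(t_n)}\le2.$$

Using Lemma 3(ii), the inequality $se^{-s}\le1$ and (24), we conclude that

$$X(t_{n+1})\le X(t_n)+X'(t_n)+1+P\le X(t_n)+\log(\lambda/2)\le\log\|u_{n+1}\|.$$

This completes the induction, and (24) gives the assertion. ∎

**Corollary 1** *Assume (C4). Let $H\ne\{0\}$, and let $\ell$ be a gauge. The following are equivalent.*

(i) *The gauge $\ell$ is subcritical.*

(ii) *Algorithm 1 converges weakly to a solution, for all initial data, on every problem that satisfies (C1)–(C3) and (19) and whose operator is Lipschitz on bounded sets.*

*If $\dim H<\infty$, the equivalence remains true when the Lipschitz requirement is deleted from (ii).*

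*Proof* Theorem 1 gives sufficiency. For necessity, take $C=H$ and

$$Au=\varphi(\|u\|)u,\qquad\varphi(r)=e^{\ell(\log(1+r))}.$$

This operator is Lipschitz on bounded sets, satisfies (19) and (22), and has $S=\{0\}$. It is strongly monotone, because $\varphi\ge1$ is nondecreasing and

$$2\langle Au-Av,u-v\rangle=\big(\varphi(\|u\|)+\varphi(\|v\|)\big)\|u-v\|^2+\big(\varphi(\|u\|)-\varphi(\|v\|)\big)\big(\|u\|^2-\|v\|^2\big).$$

If $\ell$ is supercritical, Theorem 2 produces an unbounded sequence. ∎

We now evaluate the criterion. The calculation is of a classical kind for Liénard systems [15, 16].

**Corollary 2** *Let $\ell$ be a gauge, and recall that $a=\log(1/q)$.*

(i) *If $\ell(x)=\kappa\sqrt x$ for large $x$, the conditions of Corollary 1 hold if and only if $\kappa<\sqrt{8a}$.*

(ii) *If $\ell(x)=\sqrt{8ax}\,\big(1-\nu/\log^2x\big)$ for large $x$, they hold if and only if $\nu>1/2$.*

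*Proof* Write $\ell(x)=\sqrt{8ax}\,(1-\psi(x))$. For large $t$ and $X$, substitute $X=at^2w^2/2$ with $w>0$, and put $\sigma=\log t$. Equation (6) becomes

$$\frac{dw}{d\sigma}=-\frac{(w-1)^2}w-2\psi(X).\tag{25}$$

(i) Here $\psi=1-\kappa/\sqrt{8a}$ is constant. If $\psi>0$, no solution of (25) stays positive for all large $\sigma$. If $\psi\le0$, (25) has a constant solution $w\ge1$, and the corresponding $X$ tends to $+\infty$.

(ii) With $\zeta=\sigma(w-1)$, equation (25) reads

$$\sigma\frac{d\zeta}{d\sigma}=\zeta-\frac{\zeta^2}w-\frac{2\nu\sigma^2}{\log^2X}.\tag{26}$$

Whenever $w\to1$, we have $2\nu\sigma^2/\log^2X=\nu/2+O(1/\sigma)$.

Let $\nu>1/2$, and suppose that $X\to+\infty$. By (25), $w$ is eventually strictly decreasing. Its limit must be $1$, since otherwise its derivative would stay below a negative constant. Hence $\zeta>0$ for large $\sigma$. However, the right side of (26) is at most $w/4-\nu/2+o(1)$, which has a negative limit. This forces $\zeta\to-\infty$, a contradiction.

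Let $\nu\le1/2$, and take $\zeta=\frac12+\sigma^{-1/2}$. The left side of (26) equals $-\frac12\sigma^{-1/2}$, while the right side is at least $-O(1/\sigma)$. Thus the corresponding $X$ is a subsolution of (6) for large $t$, and it tends to $+\infty$. By comparison, $\ell$ is supercritical. ∎

## 5 Modified algorithm

Rule (4) fixes $\mu_n$ before $Av_n$ is known. No deterministic rule with this feature handles arbitrary growth. The proof builds an operator along a diverging orbit; compare [18] for gradient descent with diminishing steps.

**Proposition 1** *Let $H=C=\mathbb R$, $\delta>0$ and $0\le\theta<1/3$. Run (2) from the standard start at $u_0=1$, with each $\mu_n>0$ a prescribed function of $Av_0,\dots,Av_{n-1}$. Then $|u_n|\to\infty$ for some strongly monotone, locally Lipschitz operator $A$ with $A0=0$.*

*Proof* Once $\mu_n$ is fixed, choose $\varphi_n\ge1$, no smaller than its predecessors, with $\mu_n\varphi_n\ge4+4\delta$. Declare $Av_n=\varphi_nv_n$. By induction,

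$$|u_n|\le|v_n|\le(1+2\delta)|u_n|,\qquad|u_{n+1}|\ge(\mu_n\varphi_n-2)|u_n|\ge2|v_n|.$$

Thus $|v_{n+1}|\ge2|v_n|$. Let $\varphi$ be constant on $[0,1]$ and interpolate the points $(|v_n|,\varphi_n)$ linearly. The operator $Au=\varphi(|u|)u$ has the required properties and generates this orbit. ∎

One use of the newest operator value removes the obstruction.

---

**Algorithm 2** Safeguarded projected reflected gradient method.

**Initialization:** Take $\Theta>0$ and initial data as in Algorithm 1. Put $n=0$.

**Step 1.** Obtain $u_{n+1},v_{n+1},\omega_{n+1}$ from (2), and evaluate $Av_{n+1}$.

**Step 2.** Let $\widetilde\mu_{n+1}$ be the right side of (4). With the convention $1/0=\infty$, set

$$\mu_{n+1}=\min\Big\{\widetilde\mu_{n+1},\ \Theta\,\frac{(1+\|v_{n+1}\|)^2}{\|Av_{n+1}\|^2}\Big\}.$$

**Step 3.** Increase $n$ by one and return to Step 1.

---

The next iteration reuses $Av_{n+1}$. Each iteration therefore still costs one evaluation and one projection.

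**Theorem 3** *Assume (C1)–(C4). For every $\Theta>0$ and all initial data, the sequence $\{u_n\}$ of Algorithm 2 is bounded, and statements (a)–(d) of Lemma 7 hold.*

*Proof* The step sizes satisfy (7), and $\sqrt{\mu_n}\,\|Av_n\|\le\sqrt\Theta\,(1+\|v_n\|)$ for $n\ge1$. By Lemma 6, $\{u_n\}$ is bounded. By (C2),

$$\underline\mu=\frac{\Theta}{1+\sup_n\|Av_n\|^2}>0.$$

The cap in Step 2 is always at least $\underline\mu$. Hence every $n\ge2$ with $\mu_{n+1}<\min\{\mu_n,\underline\mu\}$ is active, and Lemma 7 applies. ∎

## 6 Examples

The following examples are consequences of the theorems and involve no simulations.

**Example 1** Take the parameters of [1, Example 1]: $\delta=1.1$, $\theta=0.05$, $\eta=0.99\overline\eta$ and $\varepsilon\in\{1,2,3,4\}$. For these values,

$$q=0.99\cdot\frac{0.897}{2.42}\cdot\frac{\varepsilon^2}{\varepsilon^2+\varepsilon+1}.$$

The rounded thresholds are as follows.

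| $\varepsilon$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $q$ | 0.1223 | 0.2097 | 0.2540 | 0.2796 |
| $\sqrt{8\log(1/q)}$ | 4.10 | 3.54 | 3.31 | 3.19 |

Let $C=H$ and

$$Au=\exp\Big(4\sqrt{\log(e+\|u\|)}\Big)u.$$

With $\varepsilon=1$, Algorithm 1 converges R-linearly to $0$ for all initial data. With $\varepsilon=2$, $3$ or $4$, and any fixed $\mu_0$, it diverges from every sufficiently distant standard start. Thus the parameter used in [1] to tune the speed can decide whether the method converges at all.

**Example 2** Let $C=H=\mathbb R$, and take any parameters satisfying (C4).

The operator $Au=\operatorname{sign}(u)/\log(e+1/|u|)$, with $A0=0$, is bounded, continuous and monotone. It is not Hölder continuous at the solution. Constant gauges are subcritical, so Algorithm 1 converges for all initial data.

The smooth, strongly monotone operator $Au=u+u^3$ satisfies (22) for every gauge. Hence, for each $\mu_0$, Algorithm 1 diverges from all sufficiently distant standard starts. Algorithm 2 converges R-linearly for all initial data. The same conclusions hold for $Au=u+|u|^su$ with any $s>0$.

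## 7 Conclusions

Under (C4), and for the gauges of Definition 2, equation (6) decides exactly which growth bounds guarantee that the method of [1] converges on solvable monotone problems. This holds for continuous operators in finite dimensions and, with weak convergence, for operators that are Lipschitz on bounded subsets of a Hilbert space. The criterion depends on the method only through $q=\eta\varepsilon^2$. A cap based on the newest operator value removes the growth restriction.

We have not settled weak convergence in infinite dimensions when $A$ is neither strongly monotone nor Lipschitz on bounded sets. In that case Theorems 1 and 3 assert only boundedness.
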